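# Model Selection at the Minimax Risk of the Unknown Distribution

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62H30, 62G08. Secondary 62C20, 52A20.

*Key words and phrases.* Complexity regularization, distribution-dependent minimax risk, unions of convex sets, disjunctive normal form, sample compression.

## Abstract

Empirical complexities let a model selection procedure profit from a favorable distribution of the predictors, but they only bound the difficulty of a model class from above. We ask for a single procedure that attains, under every distribution, the minimax risk of a statistician who knows that distribution. For general model classes this is impossible. We show that it is possible, up to logarithmic factors, when the $k$th class consists of the minima of $k$ functions, each a supremum of arbitrarily many members of a dictionary with polynomial bracketing numbers. Examples are unions of $k$ convex sets in any fixed dimension and $k$-term DNF formulas.

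For classification we prove an oracle inequality with leading constant one. Its estimation term is $O(\log^4(nkN))$ times the sum of the known-distribution minimax risk and $1/n$, where $N$ is the bracketing number of the dictionary at width $n^{-2}$. Some logarithmic loss is unavoidable. A similar bound, with leading constant 6 and exponent 7, holds for bounded regression if the dictionary is star-shaped. The procedures are not computationally efficient.

Our penalties are attached to individual rules. The Rademacher complexity of the whole $k$th class exceeds its minimax risk plus $1/n$ by at most a factor $\sqrt k$, up to logarithms. This factor is attained by unions of convex sets in $\mathbb R^5$.

## 1 Introduction

Let $(X,Y)$ be a random pair, where $X$ has distribution $\mu$ on a Borel set $\mathcal X\subseteq\mathbb R^d$. Except when we discuss regression, $Y$ is a binary label, a rule is a Borel function $f:\mathcal X\to\{0,1\}$, and its risk is $L(f)=\mathbf P\{f(X)\ne Y\}$. The least possible risk is denoted by $L^*$. We observe $n$ independent copies of $(X,Y)$ and are given model classes $\mathcal F_1,\mathcal F_2,\dots$, whose least risks are $L_k^*=\inf_{f\in\mathcal F_k}L(f)$. This paper is concerned with the following question.

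> Can a rule computed from the data alone do as well as the best rule designed with knowledge of both $\mu$ and the most suitable model class?

### 1.1 The difficulty of a model class

The difficulty of a class $\mathcal F$ under $\mu$ is measured by
$$M_n(\mathcal F,\mu)=\inf_{g_n}\ \sup\ \big[\mathbf EL(g_n)-L^*\big].$$
The supremum is over distributions of $(X,Y)$ that have marginal $\mu$ and a Bayes rule in $\mathcal F$. The infimum is over all estimates, which may depend on $\mu$ and need not lie in $\mathcal F$.

Lugosi and Nobel (1999), building on Buescher and Kumar (1996), observed that the difficulty of a class can be far below its worst-case value, and proposed to assess it from the data. Let $\mathcal N(X_1^n,r,\mathcal F)$ be the covering number of $\mathcal F$ in the empirical $L_1$ distance. Their measure of complexity is the balanced covering radius
$$\bar r_n(\mathcal F)=\inf\Big\{r>0:\ r^2\ge \tfrac8n\log\mathbf E\,\mathcal N(X_1^n,r/2,\mathcal F)\Big\}\vee\sqrt{8/n}.$$
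Koltchinskii (2001) and Bartlett, Boucheron and Lugosi (2002) used Rademacher averages instead. With independent random signs $\sigma_i$, we write
$$R_n(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X_i).$$
Up to constants, both quantities are upper bounds for $M_n(\mathcal F,\mu)$. Neither is a lower bound in general.

### 1.2 Adaptive model selection

The procedures just cited balance the approximation error $L_k^*-L^*$ against $\bar r_{n/2}(\mathcal F_k)$ or $R_n(\mathcal F_k)$. Localized penalties were developed by Koltchinskii (2006), among others. Rakhlin, Sridharan and Tsybakov (2017) used empirical covers to reach the optimal regression rates under uniform entropy conditions. Our goal is a bound in which the difficulty itself appears:
$$\mathbf EL(g_n)-L^*\ \lesssim\ \inf_k\big[M_n(\mathcal F_k,\mu)+(L_k^*-L^*)\big]\quad\text{for every }\mu. \tag{1}$$

Learning with known $\mu$ was studied by Benedek and Itai (1991). Dudley, Kulkarni, Richardson and Zeitouni (1994) showed that this knowledge can be indispensable, so (1) fails for some classes. Ben-David, Lu and Pál (2008) asked how much the knowledge is worth. In the noiseless case, Darnstädt and Simon (2011) obtained guarantees like (1) for most marginals under a given prior. Darnstädt, Simon and Szörényi (2013) bounded the loss in terms of the size or VC dimension of the class, and showed that it can be unbounded in infinite dimension. See also Golovnev, Pál and Szörényi (2019). Because of these obstacles, Dughmi and Pour (2026a,b) replace the benchmark by a weaker one, the best risk that can be certified from unlabeled data.

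For particular classes, optimal rates are known under regularity conditions on $\mu$. Han (2021), for example, shows that empirical risk minimization over a large class of sets is optimal when its bracketing and metric entropies have matching polynomial growth. This covers convex bodies under the uniform distribution on a ball.

None of these results gives (1) for unions of $k$ convex sets, an example that Lugosi and Nobel used to motivate empirical complexities.

### 1.3 Summary

We prove (1), up to logarithmic factors and a term of order $1/n$, for all classes built from a dictionary with polynomial bracketing numbers by arbitrary suprema followed by $k$ minima. No condition is placed on $\mu$, and $k$ enters the logarithmic factor only through $\log k$.

The classes are defined in Section 2. Section 3 describes the classification rule and states its performance in Theorem 1. Theorem 2 there bounds how far the Rademacher complexity of a class can exceed its difficulty. Section 4 treats bounded regression with star-shaped dictionaries. Section 5 contains applications, together with examples showing that the bound of Theorem 2 is nearly attained and that a logarithmic loss is necessary. The theorems are proved in Section 6.

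## 2 Preliminaries and assumptions

Throughout, $n\ge4$ is even and $m=n/2$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

A *dictionary* is a nonempty family $\mathcal G$ of lower semicontinuous functions $g:\mathcal X\to[0,1]$. It is *binary* if its members take only the values 0 and 1. The model classes are
$$\mathcal F_1=\Big\{\sup_{g\in\mathcal G'}g:\ \mathcal G'\subseteq\mathcal G\Big\},\qquad \mathcal F_k=\big\{\min(f_1,\dots,f_k):\ f_i\in\mathcal F_1\big\},$$
where an empty supremum is 0. If $\mathcal G$ consists of the indicators of open halfspaces, the zero sets of the members of $\mathcal F_k$ are the unions of $k$ closed convex sets.

A *bracket of width* $\eta$ is a pair of Borel functions $l\le u$ with $\int(u-l)\,d\mu\le\eta$. It covers the functions that lie between $l$ and $u$ everywhere. Let $N$ be the least number of brackets of width $n^{-2}$ needed to cover $\mathcal G$, and put
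$$\Lambda_k=\lceil\log_2(nkN)\rceil .$$
The number $N$ refers to the dictionary, which is usually far smaller than $\mathcal F_1$. Our estimates do not use $N$, and our bounds are vacuous if it is infinite.

For a finite set $T\subset\mathcal X\times[0,1]$, define
$$\phi_T(x)=\sup\{g(x):\ g\in\mathcal G,\ g(z)\le t\text{ for all }(z,t)\in T\}.$$
This is the largest member of $\mathcal F_1$ that passes below the points of $T$. We write $\phi_0=\phi_\emptyset$.

We assume that $\phi_T(x)$ is a Borel function of $x$ and the points of $T$ jointly. This holds for countable dictionaries and for semialgebraic families. It also holds when $g(x)$ is jointly continuous in $x$ and in a parameter ranging over a closed Euclidean set.

**Definition.** Disjoint Borel sets $B_1,\dots,B_J$, called blocks, are *$\gamma$-shattered* by $\mathcal F_k$ if there is a Borel function $s$ with the following property. For every $\omega\in\{0,1\}^J$, some $f_\omega\in\mathcal F_k$ satisfies
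$$f_\omega\le s\ \text{ on }B_j\text{ if }\omega_j=0,\qquad f_\omega\ge s+\gamma\ \text{ on }B_j\text{ if }\omega_j=1 .$$
Let $w_k(\gamma,\delta)$ be the supremum of $\sum_j\mu(B_j)$ over all $\gamma$-shattered families of blocks with $\max_j\mu(B_j)\le\delta$.

For a binary dictionary and $0<\gamma\le1$, shattering means that $f_\omega=\omega_j$ on $B_j$. In that case we write $w_k(\delta)$ and set
$$\Gamma_n(\mathcal F_k,\mu)=\sup_{\delta\ge1/n}\frac{w_k(\delta)}{\sqrt{n\delta}} .$$

## 3 Description of the estimate

**Data splitting.** The points $X_1,\dots,X_m$ are used, without their labels, to generate candidates. The remaining $m$ observations are used to choose among them.

**Step 1.** A *candidate* is a collection $\{T_1,\dots,T_r\}$, $r\ge0$, of nonempty subsets of
$$\{X_1,\dots,X_m\}\times\{0,1/n,2/n,\dots,1\}.$$
It represents the function $\phi=\min(\phi_0,\phi_{T_1},\dots,\phi_{T_r})$, and we use the same letter for both. Its size and code length are
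$$|\phi|=\sum_i|T_i|,\qquad\kappa(\phi)=(3|\phi|+1)\log n .$$
The minimum of two candidates is represented by the union of their collections. At most $(2n^2)^v$ candidates have size $v$, so
$$\sum_\phi e^{-\kappa(\phi)}\le 2/n . \tag{2}$$

**Step 2.** Suppose that $\mathcal G$ is binary. Let $\hat d(\phi,\psi)$ be the fraction of $X_{m+1},\dots,X_n$ at which $\phi$ and $\psi$ disagree. Define the length of a step from $\phi$ to $\psi$ by
$$\hat\Delta(\phi,\psi)=\sqrt{\frac{2\hat d(\phi,\psi)\,x}{m}}+\frac{3x}{m},\qquad x=\kappa(\phi)+\kappa(\psi).$$
The *empirical complexity* $\hat C(\phi)$ is the least total length of a path of candidates from $\phi_0$ to $\phi$.

**Step 3.** Let $\hat L$ be the empirical risk on the second half of the data. The estimate $g_n$ is a candidate minimizing $\hat L(\phi)+\hat C(\phi)$, with ties broken in a fixed order.

The index $k$ does not appear in the construction, and $g_n$ need not belong to the class with which it is compared.

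### 3.1 Performance of the estimate

**Theorem 1.** *Let $\mathcal G$ be a binary dictionary. For every distribution of $(X,Y)$,*
$$\mathbf EL(g_n)-L^*\le\inf_{k\ge1}\Big[C\Lambda_k^4\Big(M_n(\mathcal F_k,\mu)+\frac1n\Big)+(L_k^*-L^*)\Big].$$
*Moreover, for every $k$ and $\mu$,*
$$\frac1{16}\Gamma_n(\mathcal F_k,\mu)\le M_n(\mathcal F_k,\mu)\le C\Lambda_k^4\Big(\Gamma_n(\mathcal F_k,\mu)+\frac1n\Big).$$

**Remark 1.** The statistician in the definition of $M_n$ is told $\mu$ and $k$, and is assured that $\mathcal F_k$ contains a Bayes rule. By the first inequality, these three advantages together are worth at most a factor $C\Lambda_k^4$, apart from the term $1/n$.

**Remark 2.** The second assertion characterizes the minimax risk under each distribution, to the same accuracy. Shattered blocks play the part that shattered points play in the distribution-free theory.

**Remark 3.** We do not know the best power of $\Lambda_k$. By Proposition 3 it is at least one, for any procedure.

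The next theorem compares the Rademacher complexity of a whole class with its difficulty.

**Theorem 2.** *For every binary dictionary, every $\mu$ and every $k$,*
$$R_n(\mathcal F_k)\le C\sqrt k\,\Lambda_k^{7/2}\Big(M_n(\mathcal F_k,\mu)+\frac1n\Big).$$

For bounded $k$, then, Rademacher penalties are accurate and empirical risk minimization is nearly minimax under every distribution. For large $k$ the factor $\sqrt k$ cannot be removed, as Proposition 2 shows.

### 3.2 Discussion

The main difficulty is that the $k$ pieces of a rule overlap, so a change in one piece may be hidden by the others. We discard pieces at random until a fraction of order $1/\Lambda_k$ of the mass is governed by a single piece at each point. On that fraction, either the rule can largely be rebuilt from a few sample points, or many small blocks are shattered and the minimax risk is large. The rebuilt function lies above the original one everywhere. It therefore does no harm on the rest of the space, and the argument can be repeated there.

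Several ingredients come from earlier work.

- The division of the data follows Buescher and Kumar (1996) and Lugosi and Nobel (1999).
- The candidates form a sample compression scheme with side information; see Floyd and Warmuth (1995).
- Data-dependent penalties for individual rules appear in Shawe-Taylor et al. (1998), and chained bounds for individual rules in Audibert and Bousquet (2007).
- Thinning at a random dyadic rate is the isolation idea of Valiant and Vazirani (1986).
- The sets $W_i$ in Lemma 2 are analogues of the wet part of a convex body; see Bárány and Larman (1988) and Bárány et al. (2020).
- The greedy encoding in the proof of Theorem 2 is in the manner of Kleitman and Winston (1982).

## 4 The second estimate

Now let $Y$ be real with $|Y|\le2$, let $f^*(x)=\mathbf E\{Y\mid X=x\}$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. Define
$$M_n^{\rm reg}(\mathcal F,\mu)=\inf_{\hat f}\ \sup\ \mathbf E\|\hat f-f^*\|^2 .$$
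The supremum is over distributions with marginal $\mu$, $|Y|\le2$ and $f^*\in\mathcal F$. As before, $\hat f$ may depend on $\mu$.

Generate candidates as in Step 1. Following Barron (1991), let $\psi_n$ be a candidate minimizing
$$\frac1m\sum_{i=m+1}^n(\phi(X_i)-Y_i)^2+\frac{60\,\kappa(\phi)}m .$$
Call $\mathcal G$ *star-shaped* if $tg\in\mathcal G$ whenever $g\in\mathcal G$ and $0<t\le1$.

**Theorem 3.** *Let $\mathcal G$ be a star-shaped dictionary. For every distribution with $|Y|\le2$,*
$$\mathbf E\|\psi_n-f^*\|^2\le\inf_{k\ge1}\Big[C\Lambda_k^7\Big(M_n^{\rm reg}(\mathcal F_k,\mu)+\frac1n\Big)+6\inf_{f\in\mathcal F_k}\|f-f^*\|^2\Big].$$

The classes $\mathcal F_k$ need not be convex, even for $k=1$.

## 5 Applications

### 5.1 Dictionaries defined by polynomial inequalities

The following bound is known. Its proof is the random sampling argument of Clarkson (1987), and sharper estimates are given by Braverman et al. (2021).

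**Proposition 1.** *Let $\nu$ be a Borel probability measure on $\mathbb R^D$, $D\ge2$, and let $0<\eta\le1/2$. The functions $z\mapsto I\{\langle z,v\rangle>0\}$, $v\in\mathbb R^D$, can be covered by $\exp(CD^2\log(D/\eta))$ brackets of width $\eta$ under $\nu$.*

**Proof.** For a set $V$ of at most $D$ vectors, let $S_V$ be the set of $z$ for which $\langle z,\cdot\rangle$ takes both a positive and a negative value on $V$. These sets form a class of VC dimension at most $CD^3$. By the $\epsilon$-net theorem of Haussler and Welzl (1987), some set $Q$ of at most $(D/\eta)^C$ points meets every $S_V$ of measure greater than $\eta$. Add the coordinate vectors to $Q$.

Given $v$, consider the vectors $u$ such that, for each $z\in Q$, $\langle z,u\rangle$ is zero or has the sign of $\langle z,v\rangle$. They form a pointed polyhedral cone containing $v$. By Carathéodory's theorem, $v$ is a strictly positive combination of a set $V$ of at most $D$ unit vectors on extreme rays of this cone. The set $S_V$ misses $Q$, so $\nu(S_V)\le\eta$. Outside $S_V$, we have $\langle z,v\rangle>0$ exactly when $\langle z,u\rangle>0$ for some $u\in V$. Thus $V$ determines a bracket of width $\eta$.

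Each extreme ray is cut out by $D-1$ hyperplanes $z^\perp$ with $z\in Q$. Hence at most $(2|Q|^{D-1}+1)^D$ sets $V$ occur. □

Suppose that each set $\{(x,t)\in\mathcal X\times[0,1]:g(x)>t\}$, $g\in\mathcal G$, is given by a fixed Boolean combination of $b$ polynomial inequalities of degree at most $b$. Apply Proposition 1 to the vector of monomials in $(x,t)$, under the product of $\mu$ and Lebesgue measure, with $\eta=n^{-2}/b$. Combining the brackets and integrating over $t$ gives
$$\log N\le C(d,b)\log n\quad\text{for every }\mu . \tag{3}$$

### 5.2 Unions of convex sets

Let $\mathcal G$ consist of the indicators of open halfspaces in $\mathbb R^d$. Each candidate assigns the label 0 to a union of convex hulls of sample points.

**Corollary 1.** *Let $\mathcal F_k$ be the class of rules that assign the label 0 to a union of $k$ closed convex sets. For every $d$ and every distribution of $(X,Y)$,*
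$$\mathbf EL(g_n)-L^*\le\inf_{k\ge1}\Big[C\big(d^2\log(dn)+\log k\big)^4\Big(M_n(\mathcal F_k,\mu)+\frac1n\Big)+(L_k^*-L^*)\Big].$$

The same bound holds for Borel convex sets. These are approximated in measure by compact convex subsets, so $L_k^*$ is unchanged, and $M_n$ can only grow.

Corollary 1 cannot be deduced from oracle inequalities involving the complexities $\bar r$ or $R$ of whole classes.

**Proposition 2.** *Let $d=5$, let $k$ be a sufficiently large multiple of 4, and put $n=k^{13}/4$. There is a distribution of $(X,Y)$ such that*

1. *$L_k^*=L^*=0$ and $M_n(\mathcal F_k,\mu)\le C/\sqrt k$;*
2. *$R_n(\mathcal F_j)\ge1/16$ and $\bar r_{n/2}(\mathcal F_j)\ge1/16$ for all $j\ge k/2$;*
3. *$L_j^*\ge1/8$ for all $j<k/2$.*

For this distribution, complexity plus approximation error is at least $1/16$ in every class. By Corollary 1, however, $\mathbf EL(g_n)-L^*\le Cn^{-1/26}\log^4n$.

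**Proof.** Identify $\mathbb R^5$ with the space of pairs consisting of a vector in $\mathbb R^2$ and a symmetric $2\times2$ matrix. Matrices carry the Frobenius inner product. For $1\le i\le k^2$, let $u_i$ be the unit vector at angle $\pi i/k^2$, and set
$$\epsilon=1/(2k^4),\qquad \Sigma_i=\epsilon I-u_iu_i^T .$$
Each $\Sigma_i$ is indefinite and has norm at most 1. For $i\ne i'$, the eigenvalues of $-(\Sigma_i+\Sigma_{i'})/2$ lie in $[\epsilon,1]$, because $\sin^2(\pi/(2k^2))\ge k^{-4}$.

For a small $\tau>0$, consider the points
$$z(b,t,i)=(b,\ bb^T+\tau^t\Sigma_i),\qquad b\in\{1,\dots,k^6\}^2,\quad 1\le t\le k,\quad 1\le i\le k^2 .$$
Call this set $Z$. The points with a given $b$ form a *fiber*, and those with given $b$ and $t$ form a *layer*. For any fixed $b$, the value of an affine function at $(y,yy^T+\Sigma)$ can be written as
$$\alpha+\langle a,y-b\rangle+(y-b)^TH(y-b)+\langle H,\Sigma\rangle, \tag{4}$$
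with $H$ symmetric. Conversely, each triple $(\alpha,a,H)$ defines an affine function. We first establish two properties that hold when $\tau$ is small enough.

*(A) If $T\subset Z$ has at most one point in each fiber, its convex hull contains no other point of $Z$.*

Let $z'=(b,bb^T+\Sigma')\in Z\setminus T$. Suppose that $T$ contains a point $(b,bb^T+\Sigma)$ of the same fiber. Divide $\Sigma'-\Sigma$ by the larger of the two powers of $\tau$ involved. As $\tau\to0$, the quotient tends to a matrix of the form $\Sigma_{i'}$, $-\Sigma_i$ or $\Sigma_{i'}-\Sigma_i$, each of which has a negative eigenvalue. So there is a positive definite $H$, not depending on $\tau$, with $\langle H,\Sigma'\rangle<\langle H,\Sigma\rangle$ for small $\tau$. If $T$ misses the fiber, take $H=I$.

With $a=0$ and $\alpha=-\langle H,\Sigma'\rangle$, the function (4) vanishes at $z'$ and is positive on $T$ for small $\tau$. There are finitely many configurations, so (A) follows.

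For a convex set $K$, let $B(K)$ be the set of $b$ whose fibers meet $K$. Put $\theta=\arctan\sqrt\epsilon$. Call $b\in B(K)$ *surrounded* if every open sector with apex $b$ and angle $\theta$ meets $B(K)$.

*(B) If $b$ is surrounded and $K$ contains two points of layer $t$ of its fiber, then $K$ contains all layers $t'>t$ of that fiber.*

Otherwise one configuration violates (B) along a sequence $\tau\to0$. Separate the omitted point from the convex hull of $K\cap Z$ by a function (4) that is negative at the former and nonnegative on the latter. Normalize it so that $|a|+\|H\|=1$. Then $\alpha\le\tau^{t'}$.

Let the two points of layer $t$ have indices $i$ and $i'$, and put $P=-(\Sigma_i+\Sigma_{i'})/2$. Averaging (4) over these two points gives $\langle H,P\rangle\le\tau$. Passing to a limit, we obtain $(a,H)\ne0$ such that
$$\langle H,P\rangle\le0,\qquad q(y):=\langle a,y\rangle+y^THy\ge0\quad\text{for all } y\in B(K)-b .$$

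If $H=0$, then $q<0$ on an open halfplane. If $H\ne0$, its eigenvalues $\lambda_1\le\lambda_2$ satisfy $\lambda_1<0$ and $\lambda_2\le|\lambda_1|/\epsilon$. Hence $y^THy<0$ on the two open sectors of angle $\theta$ adjacent to the first eigenvector, and on their negatives. The sign of $\langle a,y\rangle$ is constant on one of the first two sectors, so $q<0$ on that sector or on its negative. In both cases $b$ is not surrounded. This contradiction proves (B).

Few points of $B(K)$ fail to be surrounded. Fix $C/\theta$ open sectors of angle $\theta/2$ at the origin, such that every sector of angle $\theta$ there contains one of them. For one such sector $S$, consider the points $b\in B(K)$ for which $b+S$ misses $B(K)$. Their projections on the line perpendicular to the axis of $S$ are $\sin(\theta/4)$-separated, so there are at most $Ck^6/\theta$ of them. In total, at most $Ck^6/\theta^2\le Ck^{10}$ points of $B(K)$ are not surrounded.

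Now choose $2k$ collinear points outside $Z$. Let $\mu$ put half its mass uniformly on them and half uniformly on $Z$. Let $Y$ alternate between 0 and 1 along the collinear points, and let $Y=1$ on $Z$. Then $L_k^*=0$. A union of $j$ convex sets misclassifies at least $k-j$ of the collinear points, which proves part 3.

Consider a union of $k$ convex sets. Outside $Ck^{11}$ of the $k^{12}$ fibers, (B) applies to each of the sets that meets the fiber. In such a fiber, let $t$ be the first layer in which one of the sets has two points, or $t=k$ if there is none. The union contains all later layers, and at most $k$ of the $k^2$ points of each earlier layer.

Every member of $\mathcal F_k$ is therefore within $C/k$ in $L_1(\mu)$ of a rule that is a threshold in $t$ on each fiber and is arbitrary on the collinear points. These rules form a class of VC dimension at most $k^{12}+2k$. Empirical risk minimization over this class shows that
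$$M_n(\mathcal F_k,\mu)\le C/k+C\sqrt{k^{12}/n},$$
which proves part 1.

Finally, take a sample of size $n'\in\{n/2,n\}$. Each fiber receives at most $k/8$ points on average, and the expected number of coincident pairs in $Z$ is at most $n'/k^2$. By the Chernoff and Markov inequalities, the following event has probability at least $1/2$ for large $k$: no fiber receives more than $k/2$ points, and at least $n'/4$ points of $Z$ occur exactly once.

On this event, (A) implies that $\mathcal F_j$ shatters the sample points in $Z$ whenever $j\ge k/2$. Choosing $f=1$ at those points of $Z$ where the sum of the signs is positive gives $R_n(\mathcal F_j)\ge1/16$. The Varshamov–Gilbert bound gives $e^{n'/32}$ rules at mutual empirical distance at least $1/16$, so $\bar r_{n'}(\mathcal F_j)\ge1/16$. □

### 5.3 Boolean formulas

Let $\mathcal X=\{0,1\}^d$ and let $\mathcal G$ consist of the $2d$ literals. The zero sets of the members of $\mathcal F_k$ are the sets defined by $k$-term DNF formulas, and $N\le2d$.

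**Corollary 2.** *For $k$-term DNF formulas and every distribution on $\{0,1\}^d\times\{0,1\}$, Theorem 1 holds with $\log(nkd)$ in place of $\Lambda_k$.*

Ignorance of $\mu$ thus costs a factor that is polylogarithmic in both $k$ and $d$. By comparison, $\log|\mathcal F_k|$ can be of order $kd$. The next example, in the spirit of Dudley et al. (1994), shows that some logarithmic cost remains even for $k=1$.

**Proposition 3.** *Let $p\ge2$ be even, $n=p^3$ and $d=4^{p+1}n$. Let $\mathcal G$ consist of the coordinate functions on $\{0,1\}^d$. For every procedure that is not told $\mu$, there is a distribution with $L_1^*=L^*=0$ and $M_n(\mathcal F_1,\mu)+1/n\le C/\Lambda_1$ under which its expected risk is at least $1/4$.*

**Proof.** Index the coordinates by pairs $(v,b)$ with $1\le v\le d/2$ and $b\in\{0,1\}$. For $\theta\in\{0,1\}^{d/2}$, define $\mu_\theta$ as follows. Draw a fair bit $U$, a level $\ell$ uniform on $\{1,\dots,p\}$, and a uniformly random set $V$ of $2^\ell$ indices. Switch on the coordinates $(v,\theta_v\oplus U)$, $v\in V$. Put $Y=U$. This label is the disjunction of the coordinates $(v,\theta_v\oplus1)$, so $L_1^*=0$.

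Let $\theta$ be uniform. With probability at least $1-2n4^p/d=1/2$, the index set $V$ of a test point is disjoint from those of the sample. In that case, flipping the test label together with the bits $\theta_v$, $v\in V$, changes nothing that is observed. The average risk is therefore at least $1/4$.

If $\theta$ is known, then $U$ and $\ell$ are functions of $X$. Consider a disjunction that includes a fraction $\alpha_u$ of the coordinates $(v,\theta_v\oplus u)$, for $u=0,1$. Given $U$ and $\ell$, it differs from $I\{2^\ell\alpha_U\ge1\}$ with probability at most $\min\{2^\ell\alpha_U,1/(2^\ell\alpha_U)\}$. On average this is at most $4/p$. There are at most $(p+1)^2$ such threshold rules, and minimizing empirical risk over them gives $M_n(\mathcal F_1,\mu_\theta)\le C/p$. Since $\Lambda_1\le Cp$, the result follows. □

### 5.4 Regression with several basins

Let $\mathcal X$ be compact and convex, and let $\mathcal G$ consist of the positive parts of the affine functions that are at most 1 on $\mathcal X$. Then $\mathcal F_k$ consists of the minima of $k$ lower semicontinuous convex functions with values in $[0,1]$.

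Alternatively, let $\mathcal X=\mathbb R^d$ and let $\mathcal G$ consist of the functions $tI_H$, with $H$ an open halfspace and $0\le t\le1$. Then "convex" is replaced by "quasiconvex". For $d=1$ these classes are close relatives of the piecewise monotone classes of Lugosi and Nobel.

Both dictionaries are star-shaped and satisfy (3).

**Corollary 3.** *For either of these sequences of classes, and every distribution with $|Y|\le2$, Theorem 3 holds with $C(d)\log^7(nk)$ in place of $C\Lambda_k^7$.*

The dependence of the benchmark on $\mu$ is substantial even for one convex function. Under a uniform design and Gaussian noise, Han and Wellner (2016) found the rate $n^{-4/(d+4)}$ on a polytope and, for $d\ge3$, the rate $n^{-2/(d+1)}$ on a ball.

## 6 Proofs

We use the following standard facts; see Massart (2007).

- **Bernstein's inequality.** Suppose that $\xi$ has variance at most $v$ and $|\xi-\mathbf E\xi|\le B$. With probability at least $1-2e^{-x}$, the mean of $m$ independent copies is within $\sqrt{2vx/m}+Bx/(3m)$ of $\mathbf E\xi$. The expected maximum of $K$ such centered means obeys the same bound with $x=\log K$.
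- **The Varshamov–Gilbert bound.** The cube $\{0,1\}^J$ contains at least $e^{J/8}$ points at mutual Hamming distance at least $J/4$.
- **Fano's inequality.** Among $e^H$ distributions with pairwise divergences at most $D$, every test has average error probability at least $1-(D+\log2)/H$.

Fix $k$ and $\mu$ with $N<\infty$, and abbreviate $\Lambda=\Lambda_k$, $w=w_k$ and $\Gamma=\Gamma_n(\mathcal F_k,\mu)$. Partition $\mathcal G$ into $\mathcal G_1,\dots,\mathcal G_N$ according to the brackets, and let $\bar g_j=\sup\mathcal G_j$. Let $\underline g_j$ be the lower end of the $j$th bracket, which we may take to be nonnegative. Then
$$\bar g_j\in\mathcal F_1,\qquad \underline g_j\le g\le\bar g_j\ \text{ for } g\in\mathcal G_j,\qquad\int(\bar g_j-\underline g_j)\,d\mu\le n^{-2}.$$

**Lemma 1.** *Let $a>0$, and let $s_0,u_1,\dots,u_q$ be Borel functions on a Borel set $A$, with $q\le2^\Lambda$ and $\max_ju_j\ge s_0+a$. There exist an index set $I$, disjoint Borel sets $A_j\subseteq A$ for $j\in I$, and a Borel function $s$ with $s_0\le s\le s_0+a-a/\Lambda$, such that $\sum_j\mu(A_j)\ge\mu(A)/(32\Lambda)$ and, on $A_j$,*
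$$u_j\ge s+a/\Lambda,\qquad u_{j'}<s\quad\text{for all } j'\in I\setminus\{j\}.$$

**Proof.** For $0\le l\le\Lambda$, let $n_l(x)$ count the indices $j$ with $u_j(x)\ge s_0(x)+la/\Lambda$. Since $2^\Lambda\ge n_0\ge\dots\ge n_\Lambda\ge1$, there is a least $l=l(x)<\Lambda$ with $n_l\le2n_{l+1}$. Put $s=s_0+la/\Lambda$.

Choose $t$ uniformly from $\{1,\dots,\Lambda+1\}$, and include each index in $I$ independently with probability $p=2^{-t}$. Fix $x\in A$. With probability $1/(\Lambda+1)$ we have $1/4<pn_l\le1/2$. Given such a $p$, consider the event that $I$ contains exactly one of the $n_l$ indices, and that this index is among the $n_{l+1}$. Its probability is
$$n_{l+1}\,p\,(1-p)^{n_l-1}\ge\tfrac18\cdot\tfrac12 .$$
On this event the displayed inequalities hold at $x$ for some $j\in I$. Integrating over $x$ shows that some $I$ has the required property. □

**Lemma 2.** *Let $f=\min_{i\le k}f_i$ with $f_i\in\mathcal F_1$, let $A$ be a Borel set, and let $0<a\le1$ and $\delta>0$. Put $b=a/\Lambda$ and $\gamma=a/(2\Lambda^2)$. There exist disjoint Borel sets $A_1,\dots,A_k\subseteq A$ and a Borel function $h$ with the following properties.*

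1. *$\sum_i\mu(A_i)\ge\mu(A)/(32\Lambda)$.*
2. *$f_i\le h\le f+a-b$ on $A_i$.*
3. *Call $j$ light for $i$ if $\mu(A_i\cap\{\bar g_j>h+b/2\})\le\delta$. Let $W_i$ be the set of points of $A_i$ at which $\bar g_j\ge h+b$ for some $j$ that is light for $i$. Then $\sum_i\mu(W_i)\le32\Lambda\,w(\gamma,\delta)$.*

**Proof.** We may assume that $\mu(A)>0$. Apply Lemma 1 with $u_i=-f_i$ and $s_0=-f-a$, obtaining $I$, the sets $A_i$ and a function $s'$. Put $h=-s'-b$, and let $A_i=\emptyset$ for $i\notin I$. Properties 1 and 2 follow. In addition,
$$f_{i'}>h+b\ \text{ on }A_i\quad\text{for all } i'\in I\setminus\{i\}. \tag{5}$$

Apply Lemma 1 again on each nonempty $W_i$, to the functions $\bar g_j$ with $j$ light for $i$. This time take $s_0=h+b/2$, with $b/2$ in place of $a$. We obtain index sets $I_i$, disjoint sets $B_{ij}\subseteq W_i$ for $j\in I_i$, and a function $s$ on $\bigcup_iW_i$. They satisfy
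$$h+b/2\le s\le h+b-\gamma,\qquad \sum_{i,j}\mu(B_{ij})\ge\frac1{32\Lambda}\sum_i\mu(W_i).$$
On $B_{ij}$ we have $\bar g_j\ge s+\gamma>h+b/2$. As $j$ is light for $i$, it follows that $\mu(B_{ij})\le\delta$.

It remains to show that these blocks are $\gamma$-shattered. Set $I_i=\emptyset$ if $W_i$ is empty. For a binary array $\omega$, let
$$f_\omega=\min_{i\in I}\ \max\Big(f_i,\ \max_{j\in I_i:\,\omega_{ij}=1}\bar g_j\Big)\in\mathcal F_k .$$
Consider a point of $B_{ij}$. If $\omega_{ij}=0$, the $i$th term of the minimum is at most $s$. If $\omega_{ij}=1$, the $i$th term is at least $s+\gamma$, and by (5) so are all the others. □

The next lemma rebuilds a member of $\mathcal F_k$ from sample points, except on a set whose mass is controlled by shattering.

**Lemma 3.** *Let $f\in\mathcal F_k$, let $A$ be a Borel set, let $4\Lambda/n\le a\le1$, and let $q\le m$ be a positive integer. There exist a nonrandom Borel set $A^*\subseteq A$ with*
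$$\mu(A^*)\le2^{11}\Lambda^2\,w\Big(\frac a{2\Lambda^2},\frac{16\Lambda}q\Big)+\frac1n \tag{6}$$
*and a candidate $\phi$, depending on $X_1,\dots,X_q$, such that $\phi\ge f$ everywhere and $\mathbf E|\phi|\le2q\,\mu(A)$. With probability at least $1-n^{-2}$, this candidate satisfies $\phi\le f+a$ on $A\setminus A^*$.*

**Proof.** Write $f=\min_if_i$ and put $\delta=16\Lambda/q$. We proceed in rounds, starting from $A'=A$. If $\mu(A')$ is at most the right side of (6), we stop and set $A^*=A'$. Otherwise we apply Lemma 2 to $A'$, put $D=\bigcup_i(A_i\setminus W_i)$, and replace $A'$ by $A'\setminus D$.

In each round,
$$\sum_i\mu(W_i)\le\frac{\mu(A')}{64\Lambda}\le\frac12\sum_i\mu(A_i),\qquad\text{so}\qquad\mu(D)\ge\frac12\sum_i\mu(A_i)\ge\frac{\mu(A')}{64\Lambda}.$$
There are therefore at most $64\Lambda\log n+1\le65\Lambda^2$ rounds. None of this depends on the data.

In each round, and for each $i$, define
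$$T_i=\big\{(X_t,\lceil nf_i(X_t)\rceil/n):\ t\le q,\ X_t\in A_i\big\}.$$
Let $\phi$ be the candidate formed by all the nonempty sets $T_i$ of all the rounds. Every $g\in\mathcal G$ with $g\le f_i$ passes below $T_i$. Hence $\phi_{T_i}\ge f_i$, and so $\phi\ge f$. The expected number of points used in a round is at most $q\sum_i\mu(A_i)\le2q\mu(D)$. The sets $D$ of different rounds are disjoint, which gives the bound on $\mathbf E|\phi|$.

If $j$ is not light for $i$, let $E_{ij}=A_i\cap\{\underline g_j>h+b/4\}$. Since $b/4\ge1/n$, Markov's inequality gives
$$\mu(E_{ij})\ge\delta-4n^{-2}/b\ge\delta/2 .$$
The probability that $X_1,\dots,X_q$ miss one of these sets, in some round, is at most $65\Lambda^2kNe^{-8\Lambda}\le n^{-2}$.

Suppose that all of them are hit. If $X_t\in E_{ij}$, then every $g\in\mathcal G_j$ has $g(X_t)>f_i(X_t)+1/n$, and so does not pass below $T_i$. Only light indices can therefore contribute to $\phi_{T_i}$. On $A_i\setminus W_i$ this gives $\phi\le\phi_{T_i}\le h+b\le f+a$. □

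**Lemma 4.** *For a binary dictionary, $\Gamma\le16M_n(\mathcal F_k,\mu)$.*

**Proof.** We use Assouad's argument. Let $B_1,\dots,B_J$ be shattered blocks of mass at most $\delta$, where $\delta\ge1/n$, and put $\theta=1/(4\sqrt{n\delta})$. Given $\omega$, let $\mathbf P\{Y=1\mid X\}$ equal $\frac12+\theta(2\omega_j-1)$ on $B_j$ and $\frac12$ elsewhere. Then $f_\omega$ is a Bayes rule, and the excess risk of a rule $g$ is
$$2\theta\sum_j\mu(B_j\cap\{g\ne\omega_j\}).$$
Changing one bit of $\omega$ changes the law of the sample by a divergence of at most $16n\delta\theta^2=1$. Let $\omega$ be uniform. By Pinsker's inequality, every guess of $\omega_j$ fails with probability at least $(1-2^{-1/2})/2\ge1/8$. The average excess risk is thus at least $\sum_j\mu(B_j)/(16\sqrt{n\delta})$. □

**Proof of Theorem 1.** We prove the first inequality with $\Gamma$ in place of $M_n$. Together with Lemma 4, this implies all the assertions. We may assume that $\Lambda\le n/8$, since otherwise the bound is trivial.

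Condition on the first half of the data. For two candidates $\phi$ and $\psi$, let $v=\mu\{\phi\ne\psi\}$ and $x=\kappa(\phi)+\kappa(\psi)$. Use Bernstein's inequality and the Chernoff bound for the lower tail of a binomial variable. With probability at least $1-3e^{-x}$,
$$|(L-\hat L)(\phi)-(L-\hat L)(\psi)|\le\sqrt{2vx/m}+x/m,\qquad\hat d(\phi,\psi)\ge v-\sqrt{2vx/m}.$$
The second inequality implies $\sqrt v\le\hat d(\phi,\psi)^{1/2}+\sqrt{2x/m}$. The right side of the first is then at most $\hat\Delta(\phi,\psi)$.

By (2), this holds for all pairs with probability at least $1-12n^{-2}$. Summing along paths gives
$$|(L-\hat L)(\phi)-(L-\hat L)(\phi_0)|\le\hat C(\phi)\quad\text{for all }\phi .$$
On this event, the definition of $g_n$ yields
$$L(g_n)\le L(\phi)+2\hat C(\phi)\quad\text{for every candidate }\phi . \tag{7}$$

Fix $f\in\mathcal F_k$. We construct a short path that ends near $f$. Put
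$$\rho=\Lambda^{5/2}(\Gamma+1/n),\qquad p=\lfloor\log_2m\rfloor,\qquad A^{(0)}=\{\phi_0\ne f\}.$$
For $\ell=0,\dots,p$, apply Lemma 3 to $A^{(\ell)}$ with $a=1/2$ and $q=2^\ell$. Let $A^{(\ell+1)}$ be the exceptional set, and let $\phi_{\ell+1}$ be the minimum of $\phi_\ell$ and the resulting candidate. Write $r_\ell=\mu(A^{(\ell)})$.

The single block $A^{(0)}$ is shattered by $f$ and $\phi_0$, so $\sqrt{r_0/n}\le\Gamma+1/n\le\rho$. Combining this with (6) and the bound $w(\delta)\le\Gamma\sqrt{n\delta}$, we get, for $0\le\ell\le p+1$,
$$r_\ell\le C\rho\sqrt{n2^{-\ell}},\qquad\mathbf E|\phi_\ell|\le\sum_{j<\ell}2^{j+1}r_j\le C\rho\sqrt{n2^\ell}.$$
All the functions are binary, and $f\le\phi_{\ell+1}\le\phi_\ell\le\phi_0$. With probability at least $1-\ell n^{-2}$, we have $\phi_\ell=f$ outside $A^{(\ell)}$. Therefore
$$\mathbf E\,\mu\{\phi_\ell\ne f\}\le\min\big(r_0,\ C\rho\sqrt{n2^{-\ell}}\big). \tag{8}$$
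The right side also bounds $\mathbf E\,\hat d(\phi_\ell,\phi_{\ell+1})$.

The expected value of $\kappa(\phi_\ell)+\kappa(\phi_{\ell+1})$ is at most $C(1+\rho\sqrt{n2^\ell})\log n$. By the Cauchy–Schwarz inequality,
$$\mathbf E\hat\Delta(\phi_\ell,\phi_{\ell+1})\le C\sqrt{(r_0/n+\rho^2)\log n}+C\big(1/n+\rho\sqrt{2^\ell/n}\big)\log n .$$
Summing over $\ell\le p$ gives $\mathbf E\hat C(\phi_{p+1})\le C\rho\log^{3/2}n$. By (8), $\mathbf EL(\phi_{p+1})\le L(f)+C\rho$. It now follows from (7) that
$$\mathbf EL(g_n)\le L(f)+C\Lambda^4(\Gamma+1/n).$$
Take the infimum over $f$ and $k$. □

**Proof of Theorem 2.** We bound the bracketing numbers of $\mathcal F_k$. Let $f=\min_if_i$, and let $J_i$ be the set of $j$ such that $\mathcal G_j$ has a member below $f_i$. Order $J_i$ greedily, at each step choosing an index whose set $\{\bar g_j=1\}$ covers the most new mass. For $\delta\ge1/n$, let $S_i(\delta)$ be the set of indices that covered new mass greater than $\delta$. Define
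$$\beta_i=\max_{j\in S_i(\delta)}\bar g_j,\qquad l_i=\max_{j\in S_i(\delta)}\underline g_j,\qquad u_i=\max\big\{\bar g_j:\ j\le N,\ \mu\{\bar g_j>\beta_i\}\le\delta\big\}.$$
Then $l_i\le f_i\le u_i$ and $l_i\le\beta_i\le u_i$. The functions $\beta_i$, $l_i$ and $u_i$ are determined by $S_i(\delta)$.

Apply Lemma 2 with $a=1/2$ to the function $\min_i\beta_i$ and the set $A=\{\min_iu_i>\min_i\beta_i\}$. On $A_i$ we have $\beta_i=0$ and $u_i=1$. Every index in the definition of $u_i$ is thus light for $i$, and so $W_i=A_i$. Hence
$$\mu\{\min_iu_i>\min_i\beta_i\}\le2^{10}\Lambda^2w(\delta)\le C\rho\sqrt{n\delta},\qquad\text{where }\rho=\Lambda^2(\Gamma+1/n).$$
The same bound holds for each $\mu\{u_i>\beta_i\}$, as one sees by taking all $k$ functions equal.

The greedy steps with new mass in $(\delta,2\delta]$ cover disjoint subsets of the set $\{u_i>\beta_i\}$ belonging to the level $2\delta$. So there are at most $C\rho\sqrt{n/\delta}$ such steps. Summing over the levels $\delta,2\delta,4\delta,\dots$ gives $|S_i(\delta)|\le C\rho\sqrt{n/\delta}$.

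For $\delta\ge k/n$, the bracket $[\min_il_i,\min_iu_i]$ therefore has width at most
$$C\rho\sqrt{n\delta}+n^{-2}\sum_i|S_i(\delta)|\le C\rho\sqrt{n\delta}.$$
The logarithm of the number of such brackets is at most $Ck\Lambda\rho\sqrt{n/\delta}$. Put $\epsilon_0=C\rho\sqrt{k\Lambda}$ with $C$ large. We conclude that, for every $\epsilon\ge\epsilon_0$, the class $\mathcal F_k$ is covered by at most $\exp(n\epsilon_0^2/\epsilon)$ brackets of width $\epsilon$.

We may assume that $\epsilon_0<1$. Let $p\le C\log n$ be the first integer with $2^p\epsilon_0\ge1$. For $\ell<p$, let $\pi_\ell f$ be the lower end of a bracket of width $2^\ell\epsilon_0$ containing $f$, and put $\pi_pf=0$.

As $f$ varies, $\pi_\ell f-\pi_{\ell+1}f$ ranges over at most $\exp(2n\epsilon_02^{-\ell})$ functions. Each is bounded by 1 and has second moment at most $3\cdot2^\ell\epsilon_0$. By Bernstein's maximal inequality, each level contributes at most $C\epsilon_0$ to $R_n(\mathcal F_k)$. The remainder $f-\pi_0f$ contributes at most the expected largest empirical width of a bracket at level 0, which is again at most $C\epsilon_0$. Thus $R_n(\mathcal F_k)\le C\epsilon_0\log n$, and Lemma 4 completes the proof. □

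Theorem 3 requires a counterpart of Lemma 4. The passage from global to local packings used below is standard; see Yang and Barron (1999).

**Lemma 5.** *Let $\mathcal G$ be star-shaped, and put $\rho=M_n^{\rm reg}(\mathcal F_k,\mu)+1/n$. For $\gamma,\delta\ge1/n$,*
$$w(\gamma,\delta)\le C\rho\,(\gamma^{-2}+n\delta\log n).$$

**Proof.** Take $\gamma$-shattered blocks of mass at most $\delta$ and total mass $w$. We may assume that $w\ge C_1\delta\log n$ for a large constant $C_1$, since otherwise the bound is immediate. By merging blocks and dropping a remainder, we obtain $J\ge w/(4\delta)$ shattered blocks of mass at least $\delta$. The Varshamov–Gilbert bound gives $e^{J/8}$ members of $\mathcal F_k$ at mutual distance at least $\epsilon=\gamma\sqrt w/4$. Note that $\epsilon\ge n^{-3/2}/4$.

This set of functions has diameter at most 1. For $\Delta=1,\frac12,\frac14,\dots$, as long as $\Delta\ge\epsilon$, split each piece of diameter at most $\Delta$ into pieces of diameter at most $\Delta/2$, using a maximal $\Delta/4$-separated subset as centers. After at most $C\log n$ stages the pieces are singletons. So for some $\Delta\ge\epsilon$ there is a $\Delta/4$-separated set of diameter at most $\Delta$ and cardinality $e^H$, where
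$$H\ge\frac{c\,w}{\delta\log n}\ge3 .$$

Multiply its members by $t=\min(1,\sqrt{H/n}/\Delta)$. They remain in $\mathcal F_k$. Use each as the regression function of a response with values $\pm2$. The pairwise divergences between the laws of the samples are at most $nt^2\Delta^2/3\le H/3$. By Fano's inequality,
$$M_n^{\rm reg}(\mathcal F_k,\mu)\ge c\,t^2\Delta^2\ge c\min\Big(\gamma^2w,\ \frac w{n\delta\log n}\Big).\qquad\square$$

**Proof of Theorem 3.** We may assume that $\Lambda^7\le n$. Condition on the first half of the data. For a candidate $\phi$, put
$$D(\phi)=\|\phi-f^*\|^2,\qquad \xi=(\phi(X)-Y)^2-(f^*(X)-Y)^2 .$$
The variable $\xi$ has mean $D(\phi)$, variance at most $49D(\phi)$, and values in $[-16,9]$. By Bernstein's inequality and (2), with probability at least $1-4/n$ its empirical mean is within $D(\phi)/2+60\kappa(\phi)/m$ of $D(\phi)$ for every $\phi$. On this event,
$$D(\psi_n)\le3D(\phi)+240\,\kappa(\phi)/m\quad\text{for every candidate }\phi . \tag{9}$$

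Fix $f\in\mathcal F_k$, and let $\rho$ be as in Lemma 5. Let $a$ be a power of two in $[2\Lambda/\sqrt n,1]$, and let $p$ be the largest integer with $2^p\le na^2/\Lambda^2$. Then $2^p\le m$, $a\ge4\Lambda/n$ and $a/(2\Lambda^2)\ge1/n$.

Starting from $A^{(0)}=\mathcal X$, apply Lemma 3 to $A^{(\ell)}$ with $q=2^\ell$, for $\ell=0,\dots,p$. Let $A^{(\ell+1)}$ be the exceptional set. By Lemma 5,
$$\mu(A^{(\ell+1)})\le C\Lambda^2\rho\big(\Lambda^4a^{-2}+\Lambda^2n2^{-\ell}\big)\le C\Lambda^4\rho\,n2^{-\ell}.$$
Also $\mu(A^{(0)})=1\le n\rho$. Each application therefore produces a candidate of expected size at most $C\Lambda^4n\rho$. The last exceptional set has mass at most $C\Lambda^6\rho/a^2$.

Let $\phi$ be the minimum of these candidates over all $a$ and $\ell$. Then $\phi\ge f$, and
$$\mathbf E|\phi|\le C\Lambda^6n\rho,\qquad\mathbf E\,\mu\{\phi>f+a\}\le C\Lambda^6\rho/a^2\quad\text{for each }a .$$
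Since
$$(\phi-f)^2\le16\Lambda^2/n+\sum_a4a^2I\{\phi>f+a\},$$
we obtain $\mathbf E\|\phi-f\|^2\le C\Lambda^7\rho$. Likewise $\mathbf E\kappa(\phi)/m\le C\Lambda^7\rho$. Insert these bounds and $D(\phi)\le2\|f-f^*\|^2+2\|\phi-f\|^2$ in (9). The event on which (9) may fail contributes at most $36/n$. Taking the infimum over $f$ and $k$ completes the proof. □
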